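# Random Subspaces as Universal Codes for Personalized Federated Learning: The Intrinsic Dimension of an Arbitrary Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods can save communication by exchanging only the coordinates of a model in a shared random subspace. For non-convex losses, it has been unclear how many coordinates are needed and whether a nonlinear code could use fewer. We settle both questions up to absolute constants. Our main theorem characterizes the distributions of models that a random subspace of dimension $m$ can generate: at every noise level $\varepsilon$, their Rényi divergence from the Gaussian must be $\mathcal O(m\log(e/\varepsilon))$, and this condition is sufficient. It follows that a random linear subspace of dimension $\mathcal O(k)$ simulates every randomly rotated $k$-dimensional code, with exponentially small error in total variation. We also obtain a formula for the intrinsic dimension of every loss. No convexity or smoothness is assumed, and no constant depends on the model size. Finally, we determine when one subspace can serve all clients while excluding prescribed attacks, and we find the worst-case cost of block-diagonal projection.

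**Keywords:** personalized federated learning, communication efficiency, intrinsic dimension, random subspaces, non-convex losses

## 1. Introduction

In federated learning (FL), the size of a model is a recurring communication cost. The method `lp-proj` of Han et al. (2024) draws one Gaussian matrix $\boldsymbol P\in\mathbb R^{m\times d}$ and transmits only $m=d_{\rm sub}$ numbers per message. In their neural network experiments, $m$ is roughly a thousand times smaller than $d$.

Their non-convex theory assumes that the loss is constant along $\ker\boldsymbol P$ (their Assumption 6), so that $\operatorname{col}(\boldsymbol P^\top)$ contains a minimizer. For a fixed non-constant loss and $m<d$, this assumption has probability zero, because the directions of invariance form a proper subspace. The weaker statement that the subspace contains a good model is plausible, and the smallest $m$ for which it holds is the *intrinsic dimension* of Li et al. (2018). Existing theory locates this dimension for convex solution sets. It also leaves open whether a linear subspace is a good choice at all. We therefore ask:

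*How many coordinates does a shared random subspace need for a given non-convex task, and can a nonlinear code manage with fewer?*

Both answers come from one quantity. Add Gaussian noise of level $\varepsilon$ to a distribution $\mu$ of models, compute the Rényi divergence from the standard Gaussian, and divide by $\log(e/\varepsilon)$. Let $\kappa(\mu)$ be the supremum over $\varepsilon$. We prove three results.

- **Intrinsic dimension (Theorem 8).** The intrinsic dimension of any set of solutions is, up to absolute constants, one plus the least $\kappa(\mu)$ among distributions on that set.
- **Generation (Theorem 9).** Every distribution generated in a random $m$-dimensional subspace has $\kappa\le16m$. Conversely, $\mathcal O(1+\kappa(\mu))$ dimensions generate $\mu$ with exponentially small error.
- **Universality (Theorem 10).** A random subspace of dimension $\mathcal O(k)$ reproduces the output distribution of any randomly rotated $k$-dimensional code, however its message is chosen.

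These results concern what a subspace can represent. They count real coordinates, and they do not provide an efficient training algorithm.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the main results and their consequences for robustness and fairness. Section 5 works out an example, and Section 6 treats block-diagonal projections. All proofs are in the appendices.

## 2. Related Work

### 2.1 Intrinsic Dimension

Li et al. (2018) measured the intrinsic dimension of neural networks experimentally. The closest theoretical work is Larsen et al. (2022). They use the escape theorem of Gordon (1988) to bound it from below by approximately $d-w^2$, where $w$ is the Gaussian width of the set of successful directions. This is sharp for convex cones (Amelunxen et al., 2014). For general sets, as Larsen et al. note, the matching guarantee concerns only the convex hull. Cheng et al. (2026) likewise use the conic phase transition and record a one-sided bound for non-convex sets.

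These methods estimate the codimension $d-m$. When $m\ll d$, even a constant-factor estimate of the codimension says nothing about $m$. Our bounds are within a constant factor of $m$ itself.

### 2.2 Communication-Efficient Learning

Random subspaces are used for communication by Melas-Kyriazi and Wang (2021) and Han et al. (2024). A different approach transmits a sample through a shared random codebook, at a cost governed by relative entropy (Harsha et al., 2010; Havasi et al., 2019). Theorem 9 is a counterpart of that principle for a linear decoder. It also covers singular distributions, whose relative entropy is infinite.

### 2.3 Projections and Hitting Probabilities

Projection pursuit asks which empirical distributions of coordinates occur in a random subspace (Bickel et al., 2018). In the proportional regime, Montanari and Zhou (2022) give outer bounds using relative entropy, transport and information dimension, and inner bounds using the $\chi^2$ divergence. We treat the law of the whole vector and obtain conditions that match up to constants. Klartag and Regev (2011) and Zakharov (2025) use harmonic analysis to study sections of large spherical sets.

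Several of our tools are classical. Lemma 6 is the energy method of potential theory (Mattila, 1990; Khoshnevisan, 2002). Proposition 5 combines chaining (Dudley, 1967), the rotation argument of Maurey and Pisier (Pisier, 1986; Schechtman, 1989), and a Gaussian form of the gradient estimate of Hamilton (1993). Amplifying an exponentially small second-moment bound is an idea of Frieze (1990). Our amplification step is an influence argument in the spirit of Friedgut and Kalai (1996).

## 3. Methodology

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $Z\sim\gamma$. The letters $c,C$ denote positive absolute constants. Target sets are nonempty and Borel. Hitting events are then measurable after completion, and hitting points can be selected measurably by the Jankov–von Neumann theorem (Kechris, 1995).

### 3.1 Random Subspaces

Let $G\in\mathbb R^{d\times m}$ have independent standard Gaussian entries, and put
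$$\Sigma_m=\{Gu:u\in\mathbb S^{m-1}\}.$$
An *encoder* is a possibly randomized rule that chooses $u\in\mathbb S^{m-1}$ after seeing $G$.

**Definition 1 (Intrinsic dimension)** *For $A\subset\mathbb R^d$, let*
$$p_m(A)=\mathbb P(\Sigma_m\cap A\ne\emptyset),\qquad d_{\rm int}(A)=\min\{m\ge1:p_m(A)\ge1/2\}.$$

The matrix $\boldsymbol P$ of Han et al. (2024) is $G^\top$ with normalized rows. Fix an initialization $\theta_0$ and a closed set $S\not\ni\theta_0$, such as a sublevel set of a loss. Then $\theta_0+\operatorname{col}(\boldsymbol P^\top)$ meets $S$ exactly when $\Sigma_m$ meets
$$\operatorname{cone}(S)=\{t(\theta-\theta_0):t>0,\ \theta\in S\}.$$
Thus Definition 1 includes the usual intrinsic dimension.

### 3.2 Multiscale Complexity

For a probability measure $\mu$ and $0<\varepsilon\le1$, let $\mu_\varepsilon$ be the law of $\sqrt{1-\varepsilon^2}X+\varepsilon Z$, where $X\sim\mu$ is independent of $Z$. Write $q_\varepsilon=d\mu_\varepsilon/d\gamma$.

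**Definition 2 (Multiscale complexity)** *Set*
$$\kappa(\mu)=\sup_{0<\varepsilon\le1}\frac{\log\int q_\varepsilon^2\,d\gamma}{\log(e/\varepsilon)},\qquad \kappa(A)=\inf_{\mu(A)=1}\kappa(\mu).$$

The numerator is the Rényi divergence of order two. By Mehler's formula it is the logarithm of an explicit pairwise energy. With $\rho=1-\varepsilon^2$ and independent $X,X'\sim\mu$,
$$\int q_\varepsilon^2\,d\gamma=(1-\rho^2)^{-d/2}\,\mathbb E\exp\frac{2\rho\langle X,X'\rangle-\rho^2\|X\|^2-\rho^2\|X'\|^2}{2(1-\rho^2)}.$$

The quantity $\kappa$ accounts for both volume and codimension. Conditioning $\gamma$ on $A$ gives $\kappa(A)\le\log(1/\gamma(A))$. The Gaussian measure on a linear subspace of codimension $j$ has $\kappa\le j$.

### 3.3 Nonlinear Codes

A code turns a message $w$ into a model $X_w$ using shared randomness.

**Definition 3 (Code)** *Let $k\ge1$. A $k$-dimensional code is a random continuous map $w\mapsto X_w\in\mathbb R^d$ on a compact metric space $(W,\varrho)$, together with an event $\Omega$ of probability at least $1/2$, such that:*

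1. *$W$ has a $\delta$-net of at most $(3/\delta)^k$ points for every $0<\delta\le1$;*
2. *$X_w\sim\gamma$ for each fixed $w$;*
3. *for every smooth $1$-Lipschitz $F:\mathbb R^d\to\mathbb R$, all $w,w'\in W$ and all $t\ge0$,*
$$\mathbb P\big(\Omega,\ |F(X_w)-F(X_{w'})|>5\varrho(w,w')t\big)\le2e^{-t^2}.$$

The last two conditions hold automatically after a random rotation.

**Lemma 4 (Examples of codes)**

*(a) Let $G^{(1)},\dots,G^{(L)}$ be independent standard Gaussian matrices with $m_1,\dots,m_L$ columns and $d$ rows in total. The map*
$$(u_1,\dots,u_L)\mapsto(G^{(1)}u_1,\dots,G^{(L)}u_L),\qquad u_l\in\mathbb S^{m_l-1},$$
*is a code of dimension $\sum_lm_l$, with $\Omega$ the sure event. In particular, $\Sigma_m$ is the image of an $m$-dimensional code.*

*(b) Let $d\ge2$, and let $W\subset\mathbb S^{d-1}$ be any compact set satisfying condition 1 in the Euclidean metric. Let $O$ be a Haar orthogonal matrix and let $r\sim\chi_d$ be independent of it. Then $X_w=rOw$ is a $k$-dimensional code, with $\Omega=\{r^2\le2d\}$.*

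The scalar $r$ is only a normalization. By the usual volumetric covering bound, part (b) includes:

- every codebook of $2^k$ directions;
- every $\Lambda$-Lipschitz decoder from the unit ball of $\mathbb R^n$ to the sphere, $\Lambda\ge1$, with $k=n(1+\log\Lambda)$;
- normalized $s$-sparse combinations from any dictionary of $D$ vectors, with $k=s(1+\log D)$.

The rotation expresses that the code has no advance knowledge of the task's orientation. A scheme that succeeds on every rotated copy of a task also succeeds on that task after a random rotation. Codes tailored to the coordinates of a particular architecture need not satisfy Definition 3.

## 4. Theoretical Analysis

### 4.1 Communication Efficiency

We first bound the complexity of anything that a code can output. The message may depend arbitrarily on the shared randomness.

**Proposition 5** *Let $X$ be a $k$-dimensional code, let $\hat w$ be any random message, and let $H\subset\Omega$ be an event of probability $p>0$. The conditional law $\mu$ of $X_{\hat w}$ given $H$ satisfies*
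$$\kappa(\mu)\le16k+2\log(1/p).$$

A direct discretization would introduce a factor $\log d$, because messages at distance $\delta$ produce models at distance about $\delta\sqrt d$. Avoiding that factor allows the necessary condition to match the sufficient one.

For sufficiency, we start with an exponentially small probability of success and then amplify it.

**Lemma 6 (Initial hitting probability)** *If $A$ is compact, $\mu(A)=1$ and $m\ge\kappa(\mu)+3$, then $p_m(A)\ge e^{-2m}$.*

**Lemma 7 (Amplification)** *If $p_{m_0}(A)\ge e^{-2m_0}$, then $p_m(A)\ge1-e^{-cm}$ for all $m\ge Cm_0$.*

These three statements yield the main theorems.

**Theorem 8 (Intrinsic dimension)** *For every $d$, every Borel set $A\subset\mathbb R^d$ and every $m\ge1$:*

*(a) $p_m(A)\le\exp(8m-\kappa(A)/2)$;*

*(b) if $m\ge C(1+\kappa(A))$, then $p_m(A)\ge1-e^{-cm}$.*

*Consequently,*
$$\frac{1+\kappa(A)}{19}\le d_{\rm int}(A)\le C(1+\kappa(A)).$$

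**Theorem 9 (Generation)** *Every encoder satisfies $\kappa(\operatorname{law}(Gu))\le16m$. Conversely, if $\mu$ is a probability measure on $\mathbb R^d$ and $m\ge C(1+\kappa(\mu))$, then some encoder satisfies*
$$\operatorname{TV}(\operatorname{law}(Gu),\mu)\le e^{-cm}.$$

**Theorem 10 (Universality)** *Let $X$ be a $k$-dimensional code and let $m\ge Ck$.*

*(a) For every random message $\hat w$, some encoder satisfies*
$$\operatorname{TV}\big(\operatorname{law}(Gu),\operatorname{law}(X_{\hat w}\mid\Omega)\big)\le e^{-cm}.$$
*In the setting of Lemma 4(b), the law of any random point of $OW$ is reproduced by the direction of $Gu$ with the same error.*

*(b) If $\mathbb P(\Omega,\ X_w\in A\text{ for some }w)\ge e^{-2k}$, then $p_m(A)\ge1-e^{-cm}$.*

The comparison holds for each task separately. No code in Definition 3 saves more than a constant factor over the linear subspace on any loss.

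### 4.2 Robustness and Fairness

Consider $N$ benign clients whose models lie in $\theta_0+\operatorname{col}(\boldsymbol P^\top)$. Client $i$ has a closed set $S_i$ of acceptable models and a closed set $B_i$ of forbidden models, such as accurate models containing a specified backdoor. These sets are fixed before $\boldsymbol P$ is drawn and exclude $\theta_0$.

Call $\boldsymbol P$ *balanced* if the subspace meets every $S_i$ and no $B_i$. On this event every client can reach its own target. Moreover, an attacker who knows $\boldsymbol P$ and controls all transmitted coordinates cannot produce a forbidden model. Put
$$\kappa_+=\max_i\kappa(\operatorname{cone}(S_i)),\qquad \kappa_-=\min_i\kappa(\operatorname{cone}(B_i)).$$

**Corollary 11** *Let $0<\delta<1$. The matrix $\boldsymbol P$ is balanced with probability at least $1-\delta$ whenever*
$$C\big(1+\kappa_++\log(2N/\delta)\big)\le m\le\frac{\kappa_--2\log(2N/\delta)}{16}.$$
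*If it is balanced with probability greater than $1/2$, then $(1+\kappa_+)/19\le m\le C(1+\kappa_-)$.*

Thus serving every client costs only an additive $\log N$ beyond the order needed by the hardest one.

Theorem 10 also transfers performance fairness, measured by the spread of test losses across clients (Li et al., 2021). Fix the data and an attack strategy. Suppose that client $i$ receives a direction from a randomly rotated $k$-dimensional code and then applies any fixed personalization procedure. Suppose also that its test loss lies in $[0,1]$. Apply Theorem 10(a) to each client, using the same $G$. Every client's expected loss is then reproduced within $e^{-cm}$. The same bound holds for the mean and the standard deviation of these expected losses, regardless of $N$.

## 5. An Example

For closed convex cones, the threshold of Amelunxen et al. (2014) is $\mathbb E\operatorname{dist}(Z,A)^2$. Another natural predictor is $\log(1/\gamma(A))$. Both can fail on the same set. For $n\le d$ and $\omega\ge3$, let
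$$A_{n,\omega}=\{x:\cos(\omega x_i)\ge1/2\text{ for }1\le i\le n\}.$$
This is the zero set of the loss $\sum_{i\le n}(1/2-\cos\omega x_i)_+^2$, whose gradient is Lipschitz.

**Proposition 12** *Up to absolute constants, $d_{\rm int}(A_{n,\omega})\asymp1+n/\log\omega$. On the other hand,*
$$\mathbb E\operatorname{dist}(Z,A_{n,\omega})^2\le\pi^2n/\omega^2,\qquad \log(1/\gamma(A_{n,\omega}))\asymp n.$$

For $\omega=e^{\sqrt n}$, the distance predictor tends to zero and the volume predictor has order $n$. The true dimension has order $\sqrt n$.

## 6. Large-Scale Application

Han et al. (2024) reduce storage by making the projection block diagonal. Fix a partition of the coordinates into $L$ blocks. Let $d_{\rm blk}(A)$ be the least $\sum_lm_l$, with all $m_l\ge1$, for which the normalized block-diagonal code of Lemma 4(a) meets $A$ with probability at least $1/2$.

**Proposition 13** *For every $A$,*
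$$c\,d_{\rm int}(A)\le d_{\rm blk}(A)\le L\,d_{\rm int}(A).$$
*For all positive integers $L,s$, there is a product set over $L$ blocks with $d_{\rm int}(A)\le Cs$ and $d_{\rm blk}(A)\ge cLs$.*

Block-diagonal projection can therefore cost a full factor of order $L$, even for a separable loss and an optimal allocation of coordinates. In the example, the blocks require very different precisions. A dense projection reuses the same real coordinates at all these scales.

## 7. Conclusion

We characterized the distributions that a random subspace can generate. This determines the intrinsic dimension of an arbitrary loss and shows that a linear subspace matches every randomly rotated code, both up to absolute constants. We have not determined the best constants. Identifying the losses for which a suitable encoder can be computed efficiently is a natural next question.

## Appendix A. Proofs for Sections 3 and 4

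### A.1 Some Useful Results

**Hermite expansions** (Janson, 1997). For $|\rho|\le1$, let
$$T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z).$$
This operator is self-adjoint on $L^2(\gamma)$ and multiplies the degree-$n$ Hermite component by $\rho^n$. If $\mu$ has density $q$ with respect to $\gamma$, then $q_\varepsilon=T_{\sqrt{1-\varepsilon^2}}\,q$.

In any Gaussian space $\mathbb R^D$, the degree-$n$ component of $f$ is isometrically identified with a symmetric tensor $f_n\in(\mathbb R^D)^{\otimes n}$. Orthogonal changes of variables act through their $n$th tensor powers. If $Q$ is an orthogonal projection, conditional expectation given $Qx$ acts as $Q^{\otimes n}$.

**Noise stability** (Borell, 1985). Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Among indicators $f$ with mean $\Phi(z)$, half-spaces maximize $\langle f,T_\rho f\rangle$ for $0\le\rho\le1$. Evaluating the half-space gives
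$$\langle f,(I-T_{\cos\theta})f\rangle\ge\frac1{2\pi}\int_0^\theta\exp\Big(-\frac{z^2}{1+\cos s}\Big)ds,\qquad0\le\theta\le\pi/2.\tag{1}$$

**Couplings** (Strassen, 1965). Let $\nu,\mu$ be probability measures on Polish spaces, and let $\mathcal R$ be a closed subset of their product. Suppose that, for every Borel set $A$,
$$\mu(A)\le\nu\{g:(g,x)\in\mathcal R\text{ for some }x\in A\}+\eta.$$
Then some coupling of $\nu$ and $\mu$ gives $\mathcal R$ probability at least $1-\eta$.

**Conditioning.** If $\mu(A)\ge\eta>0$, then $\mu(\cdot\mid A)\le\mu/\eta$. Adding noise preserves this inequality, so
$$\kappa(\mu(\cdot\mid A))\le\kappa(\mu)+2\log(1/\eta).\tag{2}$$

### A.2 Proof of Theorems 8–10 and Corollary 11

**Proof of Theorem 8.** For (a), assume $p_m(A)>0$ and select a point of $\Sigma_m\cap A$ on the hitting event. Its conditional law is concentrated on $A$. Lemma 4 and Proposition 5 give
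$$\kappa(A)\le16m+2\log(1/p_m(A)).$$
This proves (a). If $p_m(A)\ge1/2$, it also gives $1+\kappa(A)\le19m$.

For (b), choose $\mu$ on $A$ with $\kappa(\mu)\le\kappa(A)+1$. Choose a compact $A'\subset A$ with $\mu(A')\ge1/2$. By (2), the conditional measure on $A'$ has complexity at most $\kappa(A)+3$. Lemma 6 gives $p_{m_0}(A)\ge e^{-2m_0}$ for $m_0=\lceil\kappa(A)\rceil+6$. Lemma 7 now proves (b). Enlarging $C$ ensures $1-e^{-cm}\ge1/2$, which gives the upper bound on $d_{\rm int}$. ∎

**Proof of Theorem 9.** The first assertion is Proposition 5 with $p=1$.

For the converse, let $c_0,C_0$ be the constants in Theorem 8(b). Suppose $m\ge2C_0(1+\kappa(\mu))$, and put
$$\eta=e^{-c_1m},\qquad c_1=\min\{c_0,1/(4C_0)\}.$$
We claim that $\mu(A)\le p_m(A)+\eta$ for every Borel $A$. This is immediate if $\mu(A)\le\eta$. Otherwise, (2) gives
$$C_0(1+\kappa(A))\le C_0(1+\kappa(\mu))+2C_0c_1m\le m.$$
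Theorem 8(b) then yields $p_m(A)\ge1-\eta$, proving the claim.

The relation $\mathcal R=\{(G,x):x\in G\mathbb S^{m-1}\}$ is closed because the sphere is compact. Strassen's theorem supplies a coupling of $G$ with $X\sim\mu$ under which $X\in\Sigma_m$ with probability at least $1-\eta$. Given $G$, the encoder samples $X$ from its conditional law. It returns a unit solution of $Gu=X$ when one exists, and a fixed unit vector otherwise. Then $\mathbb P(Gu\ne X)\le\eta$. ∎

**Proof of Theorem 10.** Proposition 5 with $H=\Omega$ bounds the complexity of $\operatorname{law}(X_{\hat w}\mid\Omega)$ by $16k+2\log2\le18k$. Apply Theorem 9.

Given a random point $Y\in OW$, take $r$ independent of $(O,Y)$. Conditioning on $\{r^2\le2d\}$ leaves the law of $Y$ unchanged. Passing to directions cannot increase total variation, which completes (a).

For (b), apply Proposition 5 on the intersection of $\Omega$ with the hitting event. This gives $\kappa(A)\le20k$, and Theorem 8(b) applies. ∎

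**Proof of Corollary 11.** By Theorem 8 and a union bound, the failure probability in the stated range is at most
$$Ne^{-cm}+Ne^{8m-\kappa_-/2}\le\delta.$$
If the probability of being balanced exceeds $1/2$, then
$$d_{\rm int}(\operatorname{cone}(S_i))\le m<d_{\rm int}(\operatorname{cone}(B_i))$$
for every $i$, since $p_m$ is nondecreasing in $m$. Apply Theorem 8 again. ∎

### A.3 Proof of Auxiliary Results

**Proof of Lemma 4.** In (a), use the metric $\varrho(u,u')=\max_l\|u_l-u_l'\|$. Products of volumetric nets give condition 1. Condition 2 is immediate in both cases. In (b), Markov's inequality gives $\mathbb P(\Omega)\ge1/2$.

For condition 3, join $w$ to $w'$ over the time interval $[0,1]$ along shortest great-circle arcs at constant speed, using one arc per block in (a). If a block has only one column, append an independent column so that the arc exists. All speeds are at most $v=\pi\varrho(w,w')/2$. Let $X(s)$ be the resulting path in $\mathbb R^d$.

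In (a), $X'(s)$ is independent of $X(s)$ and is centered Gaussian with covariance at most $v^2I$. In (b), $X(s)$ determines $r$ and $\Omega$. Given $X(s)$, the velocity is uniform on a sphere of radius at most $rv$ in $X(s)^\perp$.

A uniform unit vector $\xi\in\mathbb R^{d-1}$ satisfies $\mathbb Ee^{\lambda\xi_1}\le e^{\lambda^2/(2(d-1))}$. Also, $r^2/(d-1)\le4$ on $\Omega$. Hence Jensen's inequality gives, in both cases,
$$\mathbb E\big[1_\Omega e^{\lambda(F(X(1))-F(X(0)))}\big]\le\int_0^1\mathbb E\big[1_\Omega e^{\lambda\langle\nabla F(X(s)),X'(s)\rangle}\big]ds\le e^{2\lambda^2v^2}.$$
Chernoff's bound and $8v^2\le25\varrho(w,w')^2$ prove condition 3. ∎

**Proof of Proposition 5.** Fix $\varepsilon\in(0,1]$ and put $\ell=k\log(375/\varepsilon)\ge k$. For a Borel set $B$ with $\gamma(B)>0$, define
$$h(x)=\mathbb P(\sqrt{1-\varepsilon^2}x+\varepsilon Z\in B).$$
The main step is the maximal inequality
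$$\mathbb E\Big[1_\Omega\sup_{w\in W}h(X_w)\Big]\le4e^\ell\gamma(B)^{3/4}.\tag{3}$$

*Step 1: a Lipschitz transform.* For an event $E$ of probability $a$ and a unit vector $v$, Jensen's inequality gives
$$\exp\big(\lambda\,\mathbb E[\langle v,Z\rangle\mid E]\big)\le e^{\lambda^2/2}/a.$$
Thus $\|\mathbb E[Z\mid E]\|\le\sqrt{2\log(1/a)}$. Differentiating the Gaussian density therefore yields
$$\|\nabla\log h\|\le\varepsilon^{-1}\sqrt{2\log(1/h)}.$$
It follows that $F=\sqrt{1+\log(1/h)}$ is smooth and $1/\varepsilon$-Lipschitz.

*Step 2: chaining.* For $j\ge0$, let $W_j$ be a net as in condition 1, with radius $\delta_j=2^{-j}\varepsilon/125$. Then $|W_j|\le e^{(j+1)\ell}$. Assign each point of $W_{j+1}$ a parent in $W_j$ within distance $\delta_j$.

Fix $s\ge0$ and put $t_j^2=(j+2)(\ell+1)+s$. By condition 3, the probability that $\Omega$ occurs and some link from $W_{j+1}$ to $W_j$ changes $F(X_w)$ by more than $2^{-j}t_j/25$ is at most
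$$\sum_{j\ge0}2e^{(j+2)\ell-t_j^2}\le e^{-s}.$$
Moreover,
$$\sum_{j\ge0}2^{-j}t_j\le\sqrt{\ell+s}\sum_{j\ge0}2^{-j}\sqrt{2(j+2)}\le5\sqrt{\ell+s}.$$
Write $F_0=\min_{W_0}F(X_w)$, $F_*=\min_WF(X_w)$ and $D=F_0-F_*$. The union of the nets is dense and the code is continuous, so
$$\mathbb P\big(\Omega,\ D>\sqrt{\ell+s}/5\big)\le e^{-s}.$$
Integrating this tail bound gives $\mathbb E[1_\Omega e^{12D^2}]\le2e^{\ell/2}$.

*Step 3: the maximal inequality.* Since $F_0^2\le\frac43F_*^2+4D^2$,
$$\sup_wh(X_w)=e^{1-F_*^2}\le e\cdot e^{-3F_0^2/4}e^{3D^2}.$$
Condition 2 gives
$$\mathbb Ee^{-F_0^2}\le\sum_{w\in W_0}\mathbb Eh(X_w)\le e^\ell\gamma(B).$$
By Hölder's inequality, the left side of (3) is at most
$$e\,(e^\ell\gamma(B))^{3/4}(2e^{\ell/2})^{1/4},$$
which proves (3).

*Step 4: the divergence.* Put $R=4e^\ell/p$. Inequality (3) implies $\mu_\varepsilon(B)\le R\gamma(B)^{3/4}$. Taking $B=\{q_\varepsilon>t\}$ gives $\gamma(q_\varepsilon>t)\le(R/t)^4$. Hence
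$$\int q_\varepsilon^2\,d\gamma\le\int_0^\infty2t\min\{1,(R/t)^4\}\,dt=2R^2.$$
Finally,
$$\log(2R^2)=\log32+2k\log(375/\varepsilon)+2\log(1/p)\le\big(16k+2\log(1/p)\big)\log(e/\varepsilon).$$
This holds for every $\varepsilon$. ∎

**Proof of Lemma 6.** Write $\kappa=\kappa(\mu)$, and let $\sigma$ be the uniform probability measure on $\mathbb S^{m-1}$. For $0<\delta<1$, set
$$Y=\int q_\delta(Gu)\,d\sigma(u).$$
Let $u,v$ be unit vectors with $t=\langle u,v\rangle\in(-1,1)$. The Hermite expansion gives
$$\mathbb E[q_\delta(Gu)q_\delta(Gv)]=\langle q_\delta,T_tq_\delta\rangle\le\|T_{\sqrt{|t|}}q_\delta\|_2^2=\|q_\varepsilon\|_2^2,$$
where $\varepsilon^2=1-|t|(1-\delta^2)\ge(1-t^2)/2$. By Definition 2, the last expression is at most $(e\sqrt2)^\kappa(1-t^2)^{-\kappa/2}$.

Under $\sigma\otimes\sigma$, the density of $t$ is $a_m(1-t^2)^{(m-3)/2}$, with $2a_m\le\sqrt m$. Since $m\ge\kappa+3$,
$$\mathbb EY^2\le(e\sqrt2)^\kappa\sqrt m\le e^{2m}.$$

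Let $A^\eta$ be the closed $\eta$-neighborhood of $A$. Define $Y'$ in the same way as $Y$, using $q_\delta1_{A^\eta}$ in place of $q_\delta$. Then $0\le Y'\le Y$ and $\mathbb EY'=\mu_\delta(A^\eta)$. Cauchy–Schwarz gives
$$p_m(A^\eta)\ge\mathbb P(Y'>0)\ge\mu_\delta(A^\eta)^2e^{-2m}.$$
Let $\delta\downarrow0$, so that $\mu_\delta(A^\eta)\to1$. Then let $\eta\downarrow0$ and use the compactness of $A$ and $\Sigma_m$. ∎

**Proof of Lemma 7.** We compare the effect of deleting one column with the effect of a small Gaussian perturbation.

*Step 1: an operator inequality.* Let $v$ be uniform on $\mathbb S^{m-1}$, where $m\ge2$. We claim that, for every $n\ge1$,
$$I-\mathbb E(I-vv^\top)^{\otimes n}\succeq\frac1{24}\min\{1,n/m\}\,I.\tag{4}$$

Let $\Pi_a$ act as $vv^\top$ on the $a$th tensor factor. These projections commute, so Bonferroni's inequality gives
$$I-\prod_a(I-\Pi_a)\succeq\sum_a\Pi_a-\sum_{a<b}\Pi_a\Pi_b.$$
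Let $E_{ij}$ be the matrix units. On factors $a,b$, define
$$S_{ab}=\sum_{i,j}E_{ij}\otimes E_{ji},\qquad J_{ab}=\sum_{i,j}E_{ij}\otimes E_{ij}.$$
The operator $S_{ab}$ swaps the two factors, so $S_{ab}\preceq I$. The second and fourth moments of the sphere give
$$\mathbb E\Pi_a=\frac Im,\qquad\mathbb E\Pi_a\Pi_b=\frac{I+S_{ab}+J_{ab}}{m(m+2)}.$$
Each $K_{ij}=\sum_a(E_{ij}-E_{ji})^{(a)}$ is antisymmetric. Therefore
$$0\preceq-\sum_{i<j}K_{ij}^2=n(m-1)I-2\sum_{a<b}(J_{ab}-S_{ab}).$$
Combining these bounds, the left side of (4) is at least
$$\left(\frac nm-\frac{3n(n-1)+n(m-1)}{2m(m+2)}\right)I=\frac{n(m+8-3n)}{2m(m+2)}I.$$
For $n\le n_0=\lceil m/6\rceil$, this is at least $\frac n{4m}I$. For $n>n_0$, use
$$(I-vv^\top)^{\otimes n}\preceq(I-vv^\top)^{\otimes n_0}\otimes I$$
and $n_0/(4m)\ge1/24$. This proves (4).

*Step 2: the gain from one column.* Write $p_m=p_m(A)$. Let $f(G)$ indicate that $\Sigma_m$ meets $A$, and let $f^-$ be the corresponding indicator for the first $m-1$ columns. Then $f^-\le f$. Conditional expectation is the best $L^2$ approximation, so
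$$p_m-p_{m-1}=\|f-f^-\|_2^2\ge\|f-\mathbb E[f\mid\text{first }m-1\text{ columns}]\|_2^2.$$
For $v=e_m$, the right side equals
$$\sum_{n\ge1}\big\langle f_n,\big(I-[I_d\otimes(I-vv^\top)]^{\otimes n}\big)f_n\big\rangle.$$
Since $f(GU)=f(G)$ for every orthogonal $U$, this expression has the same value for every unit $v$. Average over $v$ and apply (4).

With $\theta=m^{-1/2}$, we have $1-\cos^n\theta\le\min\{1,n/m\}$. Thus
$$p_m-p_{m-1}\ge\frac1{24}\langle f,(I-T_{\cos\theta})f\rangle.\tag{5}$$

*Step 3: iteration.* Put $z_m=\Phi^{-1}(p_m)$, allowing the value $+\infty$. This sequence is nondecreasing, and the hypothesis implies $z_{m_0}\ge-2\sqrt{m_0}$.

Suppose that $m>m_0$ and $z_m\le2\sqrt m$. Then $|z_m|\le2\sqrt m$. For $0\le s\le\theta$,
$$\frac{z_m^2}{1+\cos s}=\frac{z_m^2}{2}\big(1+\tan^2(s/2)\big)\le\frac{z_m^2}{2}+2.$$
Inequalities (1) and (5) therefore give
$$\int_{z_{m-1}}^{z_m}\phi(z)\,dz=p_m-p_{m-1}\ge\frac{\phi(z_m)}{24e^2\sqrt{2\pi m}}.$$
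If $z_m-z_{m-1}\le m^{-1/2}$, the integrand is at most $e^2\phi(z_m)$. Whether or not that inequality holds, we conclude that
$$z_m-z_{m-1}\ge\frac b{\sqrt m},\qquad b=\frac1{24e^4\sqrt{2\pi}}.$$

Induction now gives
$$z_m\ge-2\sqrt{m_0}+b(\sqrt m-\sqrt{m_0})\qquad(m\ge m_0).$$
Indeed, the bound is immediate if $z_m>2\sqrt m$, and otherwise it follows from the preceding increment estimate. For $m\ge(6/b)^2m_0$, we obtain $z_m\ge b\sqrt m/2$. Hence $p_m\ge1-e^{-b^2m/8}$. ∎

## Appendix B. Proofs for Sections 5 and 6

**Proof of Proposition 12.** The periodic function $g(x)=1_{\{\cos\omega x\ge1/2\}}$ has the Fourier expansion
$$g(x)=\frac13+\sum_{j\ge1}a_j\cos(j\omega x),\qquad|a_j|\le1.$$
Consequently,
$$\left|T_{\sqrt{1-\varepsilon^2}}\,g-\frac13\right|\le\sum_{j\ge1}e^{-j^2\omega^2\varepsilon^2/2}.\tag{6}$$
Taking $\varepsilon=1$ shows that the Gaussian mean of $g$ lies in $[1/4,1/2]$. This proves the volume estimate. Every real number is within $\pi/\omega$ of $\{g=1\}$, which proves the distance estimate.

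Let $\mu=\gamma(\cdot\mid A_{n,\omega})$. We always have $q_\varepsilon\le4^n$. If $\varepsilon\ge\omega^{-1/2}$, the right side of (6) is at most $2e^{-\omega/2}$, so $q_\varepsilon\le(1+16e^{-\omega/2})^n$. Since $\|q_\varepsilon\|_2^2\le\|q_\varepsilon\|_\infty$,
$$\log\|q_\varepsilon\|_2^2\le n\log4\cdot1_{\{\varepsilon<\omega^{-1/2}\}}+16ne^{-\omega/2}.\tag{7}$$
Thus $\kappa(A_{n,\omega})\le Cn/\log\omega$.

Conversely, let $\mu$ be any probability measure on $A_{n,\omega}$. Set
$$\varepsilon=1/\omega,\qquad\rho=\sqrt{1-\varepsilon^2},\qquad V(y)=\sum_{i\le n}\cos(\omega y_i/\rho).$$
Then
$$\mathbb E_{\mu_\varepsilon}V\ge\frac n2e^{-1/(2\rho^2)}\ge\frac n4,\qquad\mathbb E_\gamma V=ne^{-\omega^2/(2\rho^2)}\le\frac n8.$$
Hoeffding's lemma gives $\log\mathbb E_\gamma e^{\lambda V}\le\lambda n/8+\lambda^2n/2$ for $\lambda>0$. The variational formula for relative entropy, with $\lambda=1/8$, yields $\operatorname{KL}(\mu_\varepsilon\|\gamma)\ge n/128$. By Jensen's inequality, $\log\|q_\varepsilon\|_2^2$ is at least this large. Hence
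$$\kappa(A_{n,\omega})\ge\frac n{128\log(e\omega)}.$$
Theorem 8 completes the proof. ∎

**Proof of Proposition 13.** The first inequality follows from Lemma 4(a) and Theorem 10(b). For the second, give every block $d_{\rm int}(A)$ columns and use the same unit vector in all blocks. This reproduces the dense code.

For the example, let block $l$ have dimension $n_l=s2^l$, put $\omega_l=\exp(2^l)$, and take
$$A=\prod_{l=1}^LA_{n_l,\omega_l}.$$
A block-diagonal code that succeeds with probability at least $1/2$ must do so in each block. Proposition 12 therefore forces $m_l\ge cs$ for every $l$. Thus $d_{\rm blk}(A)\ge cLs$.

For $\mu=\gamma(\cdot\mid A)$, the Rényi divergence adds over blocks. By (7),
$$\log\|q_\varepsilon\|_2^2\le s\log4\sum_{l:\,2^l<2\log(1/\varepsilon)}2^l+16s\sum_{l\ge1}2^le^{-\omega_l/2}\le Cs\log(e/\varepsilon).$$
Hence $\kappa(A)\le Cs$, and Theorem 8 gives $d_{\rm int}(A)\le Cs$. ∎
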